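# Exponential Sample Complexity of Trajectory Recovery for Linear Recursive Feature Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized linear recursive feature machines alternate ridge regression with an update of the feature matrix, and in doing so minimize a strongly convex objective. For isotropic inputs, the features learned from a finite sample are known to follow their infinite-data counterparts at every iteration. Here, we ask whether the path to the minimizer can be statistically harder to learn than the minimizer itself. We show that it can be exponentially harder. We give an explicit six-dimensional Gaussian regression problem, with covariance condition number $\kappa$ and smoothing parameter $1/\kappa$, whose limiting features are learned from $\operatorname{poly}(\kappa)$ samples. With $\exp(c\kappa^{1/8})$ samples, its empirical trajectory still leaves the population trajectory by a constant, with high probability. A lower bound of this order holds for every estimator of the trajectory, already with three inputs and two outputs. Conversely, a sample size exponential in a power of the problem parameters always suffices.

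## 1 Introduction

Recursive feature machines (RFMs) learn a representation by repeatedly fitting a predictor and reweighting the inputs with its average gradient outer product (Radhakrishnan et al., 2024). Their linear version, lin-RFM, is a form of iteratively reweighted least squares (IRLS) (Radhakrishnan et al., 2025). Since the algorithm serves as a model of how features emerge, its intermediate iterates matter as well as its limit.

Cheng, Kiani, Lu, and Radhakrishnan (2026) study these iterates statistically. For isotropic inputs and bounded teacher rank, they prove that the empirical trajectory stays within $O(\sqrt{d/n})$ of the population trajectory for all time. The implied constant depends on the problem parameters through a compactness argument. They ask for tracking bounds that account for a general covariance and its alignment with the teacher.

One might expect anisotropy to cost a power of the condition number. The objective is smooth and strongly convex, every iteration decreases it, and its minimizer is stable. We examine this expectation through three questions:

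1. **Path versus endpoint:** *Can the trajectory require far more data than its limit?*
2. **Mechanism:** *How could sampling error grow while a strongly convex objective decreases?*
3. **Worst-case recovery:** *How much data always suffice?*

**Main contributions.**

1. **An exponential gap between path and endpoint.** Theorem 3 is our main result. It gives Gaussian problems of fixed dimension for which trajectory recovery needs $\exp(c\kappa^{1/8})$ samples, although all parameters and their inverses are at most $\kappa$. The failure occurs throughout a ball of inverse-polynomial radius in the space of complex-valued regression problems. The lower bound also holds information-theoretically.

2. **An unstable transient regime.** Proposition 2 reduces lin-RFM on these problems to an explicit system with three time scales. While a large feature slowly rotates, a smaller feature sits at a saddle of the reduced dynamics, far from the minimizer of the objective.

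3. **The worst-case order.** Proposition 1 gives polynomial bounds for the endpoint and for aligned covariances, and an exponential bound for every trajectory. The logarithm of the worst-case sample complexity therefore lies between two powers of the problem scale (Corollary 4).

**Relation to adjacent theory.** Work on matrix IRLS concerns convergence and the accuracy of the limit (Mohan and Fazel, 2012; Lai et al., 2013), most recently with global linear rates (Kümmerle et al., 2026). These results do not compare two runs before convergence.

Gradient descent is stable on smooth convex objectives (Hardt et al., 2016). Exponential instability is known for Nesterov's method (Attia and Koren, 2021) and for mirror descent (Vansover-Hager et al., 2026). The latter construction is the closest to ours: one coordinate acts as a clock while a transverse perturbation grows. These works design the objective, and for mirror descent also the mirror map. In lin-RFM the loss, penalty, update, and initialization are prescribed, and the data enter only through two moment matrices.

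Our analytic tools are classical. They include separation of time scales (Fenichel, 1979), trajectories that follow repelling slow manifolds (Benoît et al., 1981), invariant cones, and Le Cam's two-point method (Tsybakov, 2009). What is new, to our knowledge, is that this behavior occurs in lin-RFM and governs its worst-case sample complexity.

**Organization.** Section 2 fixes the model. Section 3 treats the endpoint and the upper bounds. Section 4 describes the hard problems and their dynamics, and Section 5 states the lower bound. The main proofs are in the appendices.

## 2 Regularized lin-RFM

We observe $n$ independent pairs from the model
$$
y=Ex+\xi,\qquad x\sim N(0,\Sigma),\qquad \xi\sim N(0,I_p),
$$
where $E\in\mathbb R^{p\times d}$ and $\xi$ is independent of $x$. For moments $(S,M)$ and parameters $\lambda,\epsilon>0$, the recursion of Cheng et al. (2026) is
$$
B_0=I_d,\qquad F_t=M(S+\lambda B_t^{-2})^{-1},\qquad B_{t+1}=(F_t^\top F_t+\epsilon I_d)^{1/4}. \tag{1}
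$$
The empirical trajectory uses $S_n=\frac1n\sum_i x_ix_i^\top$ and $E_n=\frac1n\sum_i y_ix_i^\top$. The population trajectory, marked with a bar, uses $(\Sigma,E\Sigma)$. With $\|\cdot\|$ the operator norm, set
$$
\Delta_n:=\|S_n-\Sigma\|+\|E_n-E\Sigma\|.
$$

A problem has **scale** $\Lambda\ge2$ if each of
$$
d,\quad p,\quad \lambda^{\pm1},\quad \epsilon^{\pm1},\quad \|\Sigma\|,\quad \|\Sigma^{-1}\|,\quad \|E\|
$$
is at most $\Lambda$. Summing the variances of the entries gives $\mathbb E\Delta_n^2\le\Lambda^{C}/n$. Throughout, $c,C>0$ denote absolute constants that may change between lines.

## 3 Optimization endpoint and general upper bounds

Recursion (1) is the IRLS method for the strongly convex objective
$$
\mathcal J(F)=\tfrac12\operatorname{tr}(FSF^\top)-\operatorname{tr}(MF^\top)+\lambda\operatorname{tr}\big((F^\top F+\epsilon I)^{1/2}\big). \tag{2}
$$

**Proposition 1 (Endpoint and path bounds).** *Consider a problem of scale $\Lambda$, and suppose $\Delta_n\le1/(2\Lambda)$.*

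1. *For every $t$, $\ \|B_t-\bar B_t\|\le\Lambda^C\big(\Delta_n+e^{-t/\Lambda^C}\big)$.*
2. *For every covariance, $\ \sup_t\|B_t-\bar B_t\|\le\exp(\Lambda^C)\,\Delta_n$.*
3. *If $\Sigma$ commutes with $E^\top E$, then $\ \sup_t\|B_t-\bar B_t\|\le\Lambda^C\Delta_n$.*

The proof is in Appendix B. Polynomially many samples thus recover the limit and all late iterates. They also recover the whole path in the aligned case, which includes isotropic inputs. We show next that the exponential in part 2 cannot be avoided.

## 4 Finite-time dynamics of a hard family

Let $\nu>0$ be small and put $\kappa=\nu^{-8}$. All blocks below are $m\times m$, so that $d=3m$ and $p=2m$. Take $\lambda=1$, $\epsilon=1/\kappa$, and
$$
\Sigma_\nu=\begin{pmatrix}\nu^{-4}I&0&0\\0&\nu^4I&0\\0&0&I\end{pmatrix},\qquad
M_\theta=\begin{pmatrix}\nu^{-6}I&\nu q&2\nu^{-1}I\\0&(1-\nu^2b^2/2)I&2\nu^2s_0\end{pmatrix}, \tag{3}
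$$
where $q=q_0+\nu\theta\Theta$, $q_0=bI-s_0^\top$, and $|\theta|\le1$. With $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, we use two sets of constants.

| Example | $m$ | $b$ | $s_0$ | $\Theta$ | $h_\star:=1-3b^2/4$ |
|---|---|---|---|---|---|
| Complex | $2$ | $2/3$ | $2I+2J$ | $\operatorname{diag}(1,-1)$ | $2/3$ |
| Real | $1$ | $1$ | $-2$ | $1$ | $1/4$ |

The covariance has condition number $\kappa$, and the teacher $M_\theta\Sigma_\nu^{-1}$ has norm at most $2\sqrt\kappa$. To include sampling error, call moments **admissible** if
$$
S=\Sigma_\nu+\nu^6\Xi_1,\qquad M=M_\theta+\nu^6\Xi_2,\qquad \Xi_1=\Xi_1^\top,\qquad |\theta|,\|\Xi_1\|,\|\Xi_2\|\le1.
$$

**Coordinates.** Let a predictor $F$ have block columns $F_{(1)},F_{(2)},F_{(3)}$, with $L=(F_{(1)}\ F_{(2)})$ invertible. Let $\Pi$ be the orthogonal projection onto the range of $F_{(1)}$. Define its **state** $(a,g,h,f,s)$, with $h\succ0$, by
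$$
\begin{aligned}
\nu^{-2}I+a&=(F_{(1)}^\top F_{(1)})^{1/2},&\qquad \nu g&=(F_{(1)}^\top F_{(1)})^{-1}F_{(1)}^\top F_{(2)},\\
h^2&=F_{(2)}^\top(I-\Pi)F_{(2)},& \begin{pmatrix}\nu f\\ \nu^2s\end{pmatrix}&=L^{-1}F_{(3)}.
\end{aligned} \tag{4}
$$
Block Gram–Schmidt gives $F^\top F=R^\top R$, where
$$
R=\begin{pmatrix}\nu^{-2}I+a&0\\0&h\end{pmatrix}\begin{pmatrix}I&\nu g\\0&I\end{pmatrix}\begin{pmatrix}I&0&\nu f\\0&I&\nu^2s\end{pmatrix}.
$$
The state therefore determines the next feature matrix and the next predictor. A prime denotes the next iterate.

Let $\mathcal K$ be the compact set of states with $\frac15I\preceq h\preceq2I$ and all other blocks of norm at most $10$. We write $\mathcal O(\nu^j)$ for $\nu^j$ times a real-analytic function of the state, $q$, $\Xi$, and $\nu$, defined near $\nu=0$ and on a neighborhood of the compact ranges of the other variables. Such a remainder has size and Lipschitz constant at most $C\nu^j$. The plain symbol $O(\cdot)$ bounds size only.

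**Proposition 2 (Reduced recursion).** *For admissible moments and small $\nu$, the state of $F_0$ is*
$$
(a,g,h,f,s)=(0,0,I,I,s_0)+\mathcal O(\nu^2).
$$
*From a state in $\mathcal K$, with $Z:=q+(2I-f)s^\top$, one iteration gives $a'=\mathcal O(\nu^4)$ and*
$$
\begin{aligned}
g'&=g+\nu^2(Z-g)h+\mathcal O(\nu^4),\\
h'^2&=h^2+\nu^2h(g^\top g-b^2I)h+\mathcal O(\nu^4),\\
f'&=f+\nu^4(2I-f)+\mathcal O(\nu^6),\\
s'&=s+\nu^4\big(h^{-1}(2s_0-s+g^\top f)-s\big)+\mathcal O(\nu^6).
\end{aligned} \tag{5}
$$
*If the state of $F_t$ lies in $\mathcal K$, the middle $m$ eigenvalues of $B_{t+1}^2$ are within $C\nu^2$ of those of $h_t$.*

**The feedback loop.** We describe the mechanism informally; Appendix A supplies the estimates. Within about $\nu^{-2}$ steps, $g$ relaxes to $Z$ and $h$ falls from $I$ to $h_\star I$. The variables $f$ and $s$ record a rotation of the predictor's row space, and they keep drifting for about $\nu^{-4}$ steps.

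During this drift, $h$ controls the speed of $s$. In turn, $s$ moves $Z$ and hence $g$, and $g$ controls the growth of $h$. This loop acts on the intermediate time scale $\tau=\nu^3t$. With $u=(Z^\top Z-b^2I)/\nu$ and $D=bI+s_0$, it is approximately
$$
\frac{d(h^2)}{d\tau}=huh,\qquad \frac{du}{d\tau}=b\big(D^\top h^{-1}+h^{-1}D-2s_0-2s_0^\top\big). \tag{6}
$$
In both examples $(h_\star I,0)$ is an unstable equilibrium of (6). It persists for order $1/\nu$ units of $\tau$, so a perturbation can grow by a factor $e^{c/\nu}$.

In the real example, we choose $\theta$ to keep the population near this equilibrium. In the complex example, symmetry keeps it there without such tuning. The population has scalar $h$, the unstable directions are traceless, and sampling noise excites them.

## 5 Finite-sample trajectory recovery

Call a population **complex-linear** if every $2\times2$ block of $\Sigma$ and $E\Sigma$ commutes with $J$. These are complex linear regressions with circular Gaussian inputs, written in real coordinates.

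**Theorem 3 (Exponential lower bound).** *There are absolute constants $c,\kappa_0>0$ and, for each $\kappa\ge\kappa_0$, a number $\theta_\kappa\in[-\frac12,\frac12]$ with the following property. Let $\lambda=1$ and $\epsilon=1/\kappa$, and consider either*

- *any complex-linear population with $d=6$, $p=4$, and $\|\Sigma-\Sigma_\nu\|+\|E\Sigma-M_0\|\le1/\kappa$ in the complex example, or*
- *the population with $d=3$, $p=2$, and $(\Sigma,E\Sigma)=(\Sigma_\nu,M_{\theta_\kappa})$ in the real example.*

*Then:*

1. *For every $n$ with $\kappa^4\le n\le\exp(c\kappa^{1/8})$,*
$$
\mathbb P\Big(\max_{t\le\sqrt\kappa}\|B_t-\bar B_t\|\ge c\Big)\ge1-\exp(-c\kappa^{1/8}).
$$
2. *There is a second teacher $\widetilde E$ with $\|\widetilde E-E\|\le\exp(-c\kappa^{1/8})$ for which the following holds. Let $(\widehat B_t)$ be any estimator that knows $\Sigma$ and uses $n\le\exp(c\kappa^{1/8})$ samples. Under one of the two teachers, with $\bar B_t$ that teacher's population trajectory,*
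$$
\mathbb P\Big(\max_{t\le\sqrt\kappa}\|\widehat B_t-\bar B_t\|\ge c\Big)\ge\frac13.
$$

The proof locates the discrepancy in the middle eigenvalues of $B_t$, which are of order one. It is therefore a constant relative error in the weight of a learned feature. Part 2 also holds with $p=d$, since appending pure-noise outputs changes neither $\bar B_t$ nor the likelihood ratio.

**Corollary 4 (Worst-case sample complexity).** *Let $c$ be the constant of Theorem 3. Let $n_\star(\Lambda)$ be the least $n$ such that $\mathbb P(\sup_t\|B_t-\bar B_t\|<c)\ge0.9$ for every problem of scale $\Lambda$. For large $\Lambda$,*
$$
\exp(c\Lambda^{1/8})\le n_\star(\Lambda)\le\exp(\Lambda^C).
$$
*The corresponding sample size for the limiting feature matrix is at most $\Lambda^C$.*

*Proof.* The problems in Theorem 3 have scale $\kappa$, so part 2 gives the lower bound. The upper bounds follow from Proposition 1, the bound $\mathbb E\Delta_n^2\le\Lambda^C/n$, and Markov's inequality. ∎

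## 6 Discussion

Strong convexity and linear convergence control the limit of lin-RFM, but they do not give polynomial control of the features learned on the way. Any tracking theorem for general covariances must have exponential constants or exclude problems such as (3). Our result is asymptotic and worst-case, and it makes no claim about typical datasets. Three questions remain.

1. **The exponent.** Corollary 4 determines $\log\log n_\star$ up to a constant factor. We have not optimized the power $1/8$.

2. **Separating the parameters.** Our examples combine a large condition number, a small smoothing parameter, and a teacher norm of order $\sqrt\kappa$. Can the same gap arise for bounded, well-conditioned data as $\epsilon\downarrow0$?

3. **Simpler and generic problems.** Our hard set has inverse-polynomial radius within the complex-linear problems. We do not know whether a hard set can have such a radius among all real problems, or whether a single output can exhibit the gap.

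## Appendix A: Proofs for the lower bound

**Roadmap.** Section A.1 derives the reduced recursion. Section A.2 follows it from $B_0=I$ to the equilibrium of (6), and Section A.3 makes (6) precise. Section A.4 shows that the population stays near this equilibrium. Section A.5 shows that the moments with this property form an exponentially thin set, and Section A.6 shows that the sample moments miss that set.

### A.1 Proof of Proposition 2

*Polar factor.* Put $H=(R^\top R+\epsilon I)^{1/2}$ and $U=RH^{-1}=(RR^\top+\epsilon I)^{-1/2}R$. Since
$$
R=\begin{pmatrix}\nu^{-2}I+a&\nu^{-1}g+\mathcal O(\nu)&\nu^{-1}f+\mathcal O(\nu)\\0&h&\nu^2hs\end{pmatrix},
$$
the matrix $G=\nu^4(RR^\top+\epsilon I)$ has blocks
$$
G_{11}=I+\mathcal O(\nu^2),\qquad G_{21}=\nu^3hg^\top+\mathcal O(\nu^5),\qquad G_{22}=\nu^4h^2+\mathcal O(\nu^8).
$$
The graph of $Y$ is invariant under $G$ when $G_{21}+G_{22}Y=Y(G_{11}+G_{12}Y)$. The analytic implicit function theorem, applied to $Y/\nu^3$, gives a solution $Y=\nu^3hg^\top+\mathcal O(\nu^5)$. The orthogonal matrix
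$$
V=\begin{pmatrix}I&-Y^\top\\Y&I\end{pmatrix}\operatorname{diag}(I+Y^\top Y,\ I+YY^\top)^{-1/2}
$$
then satisfies $V^\top GV=\operatorname{diag}\big(I+\mathcal O(\nu^2),\ \nu^4h^2+\mathcal O(\nu^6)\big)$. This proves the claim about the middle eigenvalues, because the remaining $m$ eigenvalues of $H$ equal $\nu^4$.

It also gives $U=V\operatorname{diag}\big(\nu^2I+\mathcal O(\nu^4),\ h^{-1}+\mathcal O(\nu^2)\big)V^\top R$, that is,
$$
U=\begin{pmatrix}I+\mathcal O(\nu^2)&\nu g+\mathcal O(\nu^3)&\mathcal O(\nu)\\-\nu g^\top+\mathcal O(\nu^3)&I+\mathcal O(\nu^2)&\nu^2(s-g^\top f)+\mathcal O(\nu^4)\end{pmatrix}.
$$
The lower right block of $UU^\top=I-\epsilon(RR^\top+\epsilon I)^{-1}=I+\mathcal O(\nu^8)$ yields
$$
U_{22}U_{22}^\top=I-\nu^2g^\top g+\mathcal O(\nu^4). \tag{7}
$$

*Ridge step.* Let $N^\top=(-\nu f^\top,\ -\nu^2s^\top,\ I)$. The columns of $N$ span $\ker R$, so $N^\top H^{-1}=\nu^{-4}N^\top$. Write the next predictor uniquely as $F'=KR+\nu^4\rho N^\top$. The equation $F'(S+H^{-1})=M$ becomes
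$$
F'S+KU+\rho N^\top=M. \tag{8}
$$
Scale the unknowns as
$$
K=\begin{pmatrix}I+\nu^2K_{11}&\nu K_{12}\\ \nu^3K_{21}&K_{22}\end{pmatrix},\qquad \rho=\begin{pmatrix}\nu^{-1}\rho_1\\ \nu^2\rho_2\end{pmatrix}.
$$
Since $F'=\mathcal O(\nu^{-2})$, the perturbations $\Xi_1,\Xi_2$ contribute $\mathcal O(\nu^4)$ to (8). Multiply its blocks $(1,1),(2,1),(1,2),(2,2),(1,3),(2,3)$ by $\nu^4,\nu^3,\nu^{-1},1,\nu,\nu^{-2}$, respectively. The result is
$$
\begin{aligned}
K_{11}+a&=\mathcal O(\nu^2),\\
K_{21}&=\mathcal O(\nu^2),\\
K_{12}+g-\rho_1s^\top&=q+\mathcal O(\nu^2),\\
K_{22}U_{22}&=(1-\nu^2b^2/2)I+\mathcal O(\nu^4),\\
f+\rho_1&=2I+\mathcal O(\nu^2),\\
K_{21}f+K_{22}(hs+s-g^\top f)+\rho_2&=2s_0+\mathcal O(\nu^2).
\end{aligned}
$$
Here the remainders are affine in the unknowns, with analytic coefficients. At $\nu=0$ this linear system is uniquely solvable by substitution. Its solution is therefore analytic, and
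$$
\begin{aligned}
\rho_1&=2I-f+\mathcal O(\nu^2),&\qquad K_{12}&=Z-g+\mathcal O(\nu^2),\\
\rho_2&=2s_0-s+g^\top f-hs+\mathcal O(\nu^2),&K_{22}&=I+\mathcal O(\nu^2).
\end{aligned}
$$
By (7), we also have $K_{22}^\top K_{22}=I+\nu^2(g^\top g-b^2I)+\mathcal O(\nu^4)$.

*The new state.* The first block column of (8) and the definition of $R$ give
$$
F'_{(1)}=\begin{pmatrix}\nu^{-2}I+\mathcal O(\nu^4)\\ \mathcal O(\nu^5)\end{pmatrix},\qquad
F'_{(2)}-\nu F'_{(1)}g=\begin{pmatrix}\nu K_{12}h+\mathcal O(\nu^5)\\ K_{22}h+\mathcal O(\nu^8)\end{pmatrix}.
$$
Substituting into (4),
$$
a'=\mathcal O(\nu^4),\qquad g'=g+\nu^2K_{12}h+\mathcal O(\nu^4),\qquad h'^2=hK_{22}^\top K_{22}h+\mathcal O(\nu^4).
$$
For the other two variables, use $F'N=\nu^4\rho N^\top N$ and $N^\top N=I+\mathcal O(\nu^2)$:
$$
\begin{pmatrix}\nu(f'-f)\\ \nu^2(s'-s)\end{pmatrix}=L'^{-1}F'N
=\nu^4\begin{pmatrix}\nu^2I+\mathcal O(\nu^4)&\mathcal O(\nu)\\ \mathcal O(\nu^7)&h^{-1}+\mathcal O(\nu^2)\end{pmatrix}\rho\,\big(I+\mathcal O(\nu^2)\big).
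$$
Thus $f'-f=\nu^4\rho_1+\mathcal O(\nu^6)$ and $s'-s=\nu^4h^{-1}\rho_2+\mathcal O(\nu^6)$. This proves (5).

*Initialization.* The resolvent identity gives
$$
F_0=\big(M_\theta+\mathcal O(\nu^4)\big)(\Sigma_\nu+I)^{-1}
=\begin{pmatrix}\nu^{-2}I+\mathcal O(\nu^2)&\mathcal O(\nu)&\nu^{-1}I+\mathcal O(\nu^4)\\ \mathcal O(\nu^8)&I+\mathcal O(\nu^2)&\nu^2s_0+\mathcal O(\nu^4)\end{pmatrix}.
$$
The initial state follows from (4). ∎

### A.2 The initial phase

Define
$$
k=Z-g,\qquad u=\frac{Z^\top Z-b^2I}{\nu},\qquad z=(f-I,\ s-s_0,\ q-q_0,\ a).
$$
The norm of a tuple is the largest norm of its entries. The matrix $Z$ is a function of $z$, equal to $bI$ at $z=0$. We carry $u$ as an extra coordinate. By (5), $Z'-Z=\nu^4W+\mathcal O(\nu^6)$, where
$$
W=(2I-f)\big((2s_0-s+g^\top f)^\top h^{-1}-2s^\top\big).
$$
With $\Gamma(h,k,z):=Z^\top W+W^\top Z$, we obtain
$$
\begin{aligned}
k'&=k(I-\nu^2h)+\mathcal O(\nu^4),\\
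h'^2&=h^2+\nu^2h(k^\top k-k^\top Z-Z^\top k)h+\nu^3huh+\mathcal O(\nu^4),\\
u'&=u+\nu^3\Gamma(h,k,z)+\mathcal O(\nu^5).
\end{aligned} \tag{9}
$$
As long as the state stays in $\mathcal K$, it follows that
$$
\|k_t\|\le C\big(e^{-\nu^2t/5}+\nu^2\big),\qquad \|z_t\|\le C(\nu+\nu^4t). \tag{10}
$$

We will compare two trajectories with the same $\Xi$ whose values of $\theta$ differ by $\delta$. Write $\Delta$ for their difference and $\omega=\|(\Delta h,\Delta k,\Delta z,\Delta u)\|$. Proposition 2 gives
$$
\|\Delta z'\|\le\|\Delta z\|+C\nu^4\omega. \tag{11}
$$

**Lemma 5 (Arrival at the equilibrium).** *Let $t_0=\lceil\nu^{-5/2}\rceil$. Every admissible trajectory stays in $\mathcal K$ up to time $t_0$. At that time,*
$$
h=h_\star I+O(\nu^{1/2}),\qquad u=2b\theta\Theta+O(\nu^{1/2}).
$$
*For two trajectories as above, at time $t_0$,*
$$
\|(\Delta h,\ \Delta k,\ \Delta z,\ \Delta u-2b\delta\Theta)\|\le C\nu^{1/2}|\delta|.
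$$

*Proof.* We argue by induction on $t\le t_0$, assuming that all earlier states lie in $\mathcal K$. Initially $Z=bI+\nu\theta\Theta+\mathcal O(\nu^2)$. Hence (9) and (10) give $u_t=2b\theta\Theta+O(\nu^{1/2})$ and $z_t=O(\nu)$.

Let $\varphi(h,k)$ solve $h\varphi+\varphi h=h(k^\top k-bk-bk^\top)h$. Taking the square root in (9) gives
$$
(h',k')=\big(h+\nu^2\varphi(h,k),\ k(I-\nu^2h)\big)+e, \tag{12}
$$
where $\|e\|\le C\nu^3$ and $\|\Delta e\|\le C(\nu^2\|\Delta z\|+\nu^3\omega)$.

Consider any two sequences of the form (12) in the same compact region, the first of which satisfies (10). Since $\varphi(h,0)=0$, for some constant $C_1$ we have
$$
\begin{aligned}
\|\Delta h'\|&\le\|\Delta h\|+C_1\nu^2\big(\|k\|\|\Delta h\|+\|\Delta k\|\big)+\|\Delta e\|,\\
\|\Delta k'\|&\le(1-\nu^2/5)\|\Delta k\|+\nu^2\|k\|\|\Delta h\|+\|\Delta e\|.
\end{aligned}
$$
Thus $\Psi=\|\Delta h\|+5C_1\|\Delta k\|$ satisfies $\Psi'\le(1+C\nu^2\|k\|)\Psi+C\|\Delta e\|$. By (10), $\sum_{j\le t_0}\nu^2\|k_j\|\le C$, and so
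$$
\Psi_t\le C\Big(\Psi_0+\sum_{j<t}\|\Delta e_j\|\Big). \tag{13}
$$

First apply (13) to the trajectory and to the scalar solution of
$$
\dot h=hk(k-2b)/2,\qquad \dot k=-hk,\qquad (h,k)(0)=(1,b),
$$
multiplied by $I$ and sampled at times $\nu^2t$. This solution satisfies $h=h_\star+bk-k^2/4$ and $h\in[h_\star,1]$, and its $k$ decays exponentially. Its samples obey (12) with errors $O(\nu^4)$. The two sequences therefore differ by $O(\nu^3t_0)=O(\nu^{1/2})$. This closes the induction and proves the first claim.

Next apply (13) to the two trajectories. Initially $\Delta u=2b\delta\Theta+O(\nu|\delta|)$, and the other differences are $O(\nu|\delta|)$. Suppose $\omega\le3|\delta|$ before time $t$. Then (11) gives $\|\Delta z\|\le C\nu|\delta|$ through time $t$, so $\|\Delta e\|\le C\nu^3|\delta|$. Equations (13) and (9) now give the second claim at time $t$. In particular $\omega_t\le3|\delta|$, which closes this induction. ∎

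### A.3 The saddle regime

We choose small constants $r,r_1,r_2$ in this order, each sufficiently small relative to the previous ones. We then take $\nu$ small and set $T=\lfloor r_2^2\nu^{-4}\rfloor$. Constants $C$ in Sections A.3–A.5 do not depend on these three radii.

Suppose $t_0\le t\le T$ and $\|h-h_\star I\|\le r$ at all times from $t_0$ to $t$. By (10), the state stays in $\mathcal K$ and
$$
\|k\|\le C\nu^2,\qquad \|z\|\le Cr_2^2. \tag{14}
$$
Set
$$
v=h^2-h_\star^2I-hZ^\top k-k^\top Zh,\qquad w=(v,u),\qquad \hat h=(h_\star^2I+v)^{1/2}.
$$
For small $k$, the matrix $h$ is a smooth function of $(v,k,z)$, and $h=\hat h$ when $k=0$.

The correction terms in $v$ cancel the terms of (9) that are of order $\nu^2$ and linear in $k$. Indeed,
$$
h'Z'^\top k'-hZ^\top k=-\nu^2hZ^\top kh+(h'-h)Z^\top k+\mathcal O(\nu^4).
$$
Hence, for $\|u\|\le4$,
$$
v'=v+\nu^3huh+\nu^2Q_2+\nu^3Q_1+\mathcal O(\nu^4),
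$$
where $Q_j$ is smooth and vanishes to order $j$ at $k=0$. Using (14), we obtain
$$
w'=w+\nu^3\big(\mathcal V(w,z)+\mathcal R\big),\qquad \mathcal V(w,z)=\big(\hat hu\hat h,\ \Gamma(\hat h,0,z)\big), \tag{15}
$$
with
$$
\|\mathcal R\|\le C\nu,\qquad \|\Delta\mathcal R\|\le C\big(\nu\|\Delta w\|+\|\Delta k\|+\|\Delta z\|\big).
$$

At $z=0$ the field $\mathcal V$ is that of (6). In both examples $(D+D^\top)/h_\star=2(s_0+s_0^\top)$, so $\mathcal V(0,0)=0$. Its derivative in $w$ there is
$$
A(v,u)=\Big(h_\star^2u,\ -\frac b{2h_\star^3}(D^\top v+vD)\Big).
$$

In the real example, $A(v,u)=(u/16,\,64v)$, with eigenvalues $\pm2$.

In the complex example, $D=\frac83I+2J$, and $A$ preserves scalar pairs and traceless symmetric pairs. On scalar pairs its eigenvalues are $\pm i\sqrt{8/3}$. A traceless symmetric matrix anticommutes with $J$, so on traceless pairs $A^2$ is right multiplication by $-D$. This map has eigenvalues $-\frac83\pm2i$, and the corresponding eigenvalues of $A$ are $\pm1/\sqrt3\pm i\sqrt3$.

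In both cases $A$ is diagonalizable, and $(0,\Theta)$ lies in the sum of its stable and unstable subspaces. The involution $(v,u)\mapsto(-v,u)$ anticommutes with $A$, so it exchanges these subspaces. It also fixes $(0,\Theta)$. Therefore **$(0,\Theta)$ has a nonzero unstable component.**

### A.4 The population stays near the saddle

**Lemma 6 (Population confinement).** *The bound $\|h_t-h_\star I\|\le r_1/2$ holds for all $t_0\le t\le T$ in each of the following cases:*

1. *the complex example with $\theta=0$ and any admissible $\Xi$ whose blocks commute with $J$;*
2. *the real example with $\Xi=0$ and a suitable $\theta=\theta_\kappa\in[-r_2,r_2]$.*

*Proof.* In both cases we show $\|w_t\|\le Cr_2$ by induction. This keeps (15) valid and implies the claim.

*Complex example.* Recursion (1) and the coordinates (4) are equivariant under blockwise conjugation by the orthogonal matrix $J$. All state blocks therefore commute with $J$, and the symmetric ones, $h,v,u$, are scalar.

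Identifying them with numbers, we have $\Gamma(\hat h,0,z)=\beta/\hat h-\alpha$. Here $\alpha,\beta$ are smooth functions of $(f,s,q)$, equal to $16/3$ and $32/9$ at $z=0$. With $\chi(x)=x-1-\log x$, define
$$
\mathcal E=\frac{u^2}4+\alpha\,\chi\Big(\frac{\beta}{\alpha\hat h}\Big).
$$
For fixed $z$, the field $\mathcal V$ reads $\dot{\hat h}=\hat hu/2$, $\dot u=\beta/\hat h-\alpha$, and it conserves $\mathcal E$. By (5) and (15), one iteration changes $\mathcal E$ by $O(\nu^4)$. Lemma 5 gives $\mathcal E_{t_0}\le C\nu$, so $\mathcal E_t\le Cr_2^2$ up to time $T$. Since $\beta/\alpha=h_\star+O(r_2^2)$, this gives $\|w_t\|\le Cr_2$.

*Real example.* Put $w_\pm=u\pm32v$. At time $t_0$, both equal $2\theta+O(\nu^{1/2})$. While $|w_+|\le r_2$ and $|w_-|\le2r_2$, equations (14) and (15) give
$$
w_\pm'=(1\pm2\nu^3)w_\pm+O(\nu^3r_2^2).
$$
For small $r_2$, the bound on $w_-$ persists as long as the bound on $w_+$ does. Moreover, a state with $w_+=\pm r_2$ leaves $[-r_2,r_2]$ on the same side at the next step.

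Let $I_+$ and $I_-$ be the sets of $\theta\in[-r_2,r_2]$ for which $w_+$ lies outside $[-r_2,r_2]$ at some time in $[t_0,T]$, and first does so above and below, respectively. They are disjoint, and $\pm r_2\in I_\pm$.

If $\theta\in I_+$ exits at time $t$, then $w_+>-r_2$ at all times from $t_0$ to $t$, and $w_+>r_2$ at time $t$. These strict inequalities persist for nearby $\theta$. Thus $I_+$ is relatively open, and likewise $I_-$. By connectedness, some $\theta_\kappa$ belongs to neither. ∎

### A.5 Confinement is exponentially rare

Call an admissible trajectory **confined** if $\|h_t-h_\star I\|\le r_1$ for all $t_0\le t\le T$.

**Lemma 7 (Exponential separation).** *There is a constant $c_1>0$ such that two confined trajectories with the same $\Xi$ satisfy $|\delta|\le e^{-c_1/\nu}$.*

*Proof.* We first show that confinement forces $\|u_t\|\le C_2r_1$ for $t_0\le t\le T/2$, where $C_2$ is a constant. Suppose this first fails at time $t$. Then $\|u_t\|\le3$, by Lemma 5 if $t=t_0$ and by (9) otherwise.

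Along a confined trajectory $\Gamma=O(r_1)$. Hence $u$ changes by $O(r_1)$ during the next $j=\lceil\nu^{-3}\rceil$ steps. Summing the first component of (15) gives
$$
v_{t+j}-v_t=h_\star^2u_t+O(r_1).
$$
The left side is $O(r_1)$ by confinement, a contradiction for large $C_2$. With $r_1$ small, both trajectories thus have $\|w\|,\|z\|\le r$ on $[t_0,T/2]$.

Next, use complex eigen-coordinates for $A$. Let $|w|_+$ be the largest modulus among the coordinates whose eigenvalues have positive real part, and let $|w|_-$ be the largest among the rest. By Section A.3, $|(0,\Theta)|_+>0$, so we may scale the coordinates to have $|(0,\Theta)|_-\le\frac12|(0,\Theta)|_+$. The positive real parts are at least $1/2$. Therefore
$$
|w+\nu^3Aw|_+\ge(1+\nu^3/2)|w|_+,\qquad |w+\nu^3Aw|_-\le(1+C\nu^6)|w|_-.
$$

Consider the cone condition
$$
|\Delta w|_-\le|\Delta w|_+,\qquad \|(\Delta k,\Delta z)\|\le r|\Delta w|_+. \tag{16}
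$$
By Lemma 5 it holds at time $t_0$, where $|\Delta w|_+\ge c|\delta|$. Whenever it holds, $\omega\le C|\Delta w|_+$, and (15) gives
$$
\Delta w'=\Delta w+\nu^3A\Delta w+O\big(r\nu^3|\Delta w|_+\big).
$$
For small $r$, it follows that
$$
|\Delta w'|_+\ge(1+\nu^3/4)|\Delta w|_+,\qquad |\Delta w'|_-\le(1+\nu^3/4)|\Delta w|_+.
$$
Equations (9), (11), and (14) also give
$$
\|(\Delta k',\Delta z')\|\le(r+C\nu^4)|\Delta w|_+\le r|\Delta w'|_+.
$$
Thus (16) persists up to time $\lfloor T/2\rfloor$. Since $\Delta w$ stays bounded,
$$
c|\delta|(1+\nu^3/4)^{\lfloor T/2\rfloor-t_0}\le C.
$$
The exponent is at least $r_2^2\nu^{-4}/3$, which proves the lemma. ∎

### A.6 Proof of Theorem 3

The radii are now fixed absolute constants. Each population in the theorem satisfies Lemma 6, and has $\|E\|\le C\nu^{-4}$ and $\Sigma\succeq\frac12\nu^4I$.

Put $c_2=r_1/10$. Any admissible trajectory with
$$
\max_{t\le T+1}\|B_t-\bar B_t\|\le c_2 \tag{17}
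$$
is confined. To see this, proceed by induction from time $t_0$. The current state lies in $\mathcal K$, by Lemma 5 or by one step of (5). Weyl's inequality and the last claim of Proposition 2 then place every eigenvalue of $h_t$ within $r_1/2+3c_2+C\nu^2\le r_1$ of $h_\star$. Note also that $T+1\le\sqrt\kappa$.

Let $Q$ be the $p\times d$ matrix whose $(1,2)$ block is $\nu^2\Theta$ and whose other blocks vanish. Then $M_{\theta+\delta}=M_\theta+\delta Q$ and $\|Q\|_F^2\le2\nu^4$.

*Part 1.* Each entry of $S_n-\Sigma$ and $E_n-E\Sigma$ is an average of $n$ independent centered variables of sub-exponential norm at most $K_0=C\nu^{-8}$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), such an average exceeds $\tau\le K_0$ in modulus with probability at most $2\exp(-cn\tau^2/K_0^2)$. For $n\ge\kappa^4=\nu^{-32}$, the event $\mathcal G=\{\Delta_n\le\nu^6/2\}$ therefore has probability at least $1-C\exp(-c\nu^{-4})$. On $\mathcal G$ the sample moments are admissible.

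Condition on inputs with $\|S_n-\Sigma\|\le\nu^6/2$, so that $S_n\succeq\frac12\nu^4I$. The rows of $E_n$ are then independent Gaussian vectors with covariance $S_n/n$. Write $E_n=M^\perp+\zeta Q$, with $M^\perp$ Frobenius-orthogonal to $Q$, and condition also on $M^\perp$. The scalar $\zeta$ is Gaussian with variance at least
$$
\frac{\lambda_{\min}(S_n)}{n\|Q\|_F^2}\ge\frac1{4n}.
$$
Two values of $\zeta$ compatible with $\mathcal G$ differ by at most $\nu^4$. They therefore give admissible moments with a common $\Xi$, and their difference plays the role of $\delta$. By Lemma 7, the values for which both $\mathcal G$ and (17) hold lie in an interval of length $e^{-c_1/\nu}$. Consequently, (17) has probability at most
$$
C\exp(-c\nu^{-4})+\sqrt n\,e^{-c_1/\nu}.
$$
Since $1/\nu=\kappa^{1/8}$, part 1 follows for sufficiently small $c$.

*Part 2.* Take $\delta=2e^{-c_1/\nu}$ and $\widetilde E=E+\delta Q\Sigma^{-1}$, so that $\|\widetilde E-E\|\le2\delta\nu^{-2}$. By Lemma 7, the population trajectory of $\widetilde E$ is not confined, and hence violates (17). No estimate can be within $c_2/2$ of both population trajectories.

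The Kullback–Leibler divergence between the two laws of the sample is
$$
\frac n2\,\delta^2\|Q\Sigma^{-1/2}\|_F^2\le2n\delta^2.
$$
By Pinsker's inequality, their total variation distance is at most $\sqrt n\,\delta$. This is at most $1/3$ when $n\le e^{c_1/\nu}$ and $\nu$ is small. The two success events are disjoint, so their probabilities under the respective laws sum to at most $4/3$. One of the two failure probabilities is thus at least $1/3$. ∎

## Appendix B: Proof of Proposition 1

Dividing both moments by $\lambda$, we may take $\lambda=1$. Write $\operatorname{poly}$ for a quantity of the form $\Lambda^C$. We consider all moments $(S,M)$ on the segment from the population moments to the empirical ones. Set $H_t=B_t^2$ and $P_t=H_t^{-1}$.

Since $\|F_t\|\le\|M\|\|S^{-1}\|$, both $\|H_t\|$ and $\|P_t\|$ are at most $\operatorname{poly}$. On such spectral ranges, inversion and the matrix square root have first and second derivatives bounded by $\operatorname{poly}$. The same is therefore true of the update $(P_t,S,M)\mapsto P_{t+1}$.

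*Part 1.* The penalty in (2) is the nuclear norm of the stacked matrix $\begin{pmatrix}F\\ \sqrt\epsilon I\end{pmatrix}$. Hence $\mathcal J$ is $\lambda_{\min}(S)$-strongly convex. The update can be written as
$$
F_{t+1}=F_t-\nabla\mathcal J(F_t)(S+P_{t+1})^{-1},
$$
and concavity of the trace of the square root gives
$$
\mathcal J(F_{t+1})\le\mathcal J(F_t)-\frac{\|\nabla\mathcal J(F_t)\|_F^2}{2\|S+P_{t+1}\|}.
$$
By strong convexity, the objective gap contracts by a factor $1-1/\operatorname{poly}$ at each step. If $F_\star$ is the minimizer, then
$$
\|F_t-F_\star\|\le\operatorname{poly}\cdot e^{-t/\operatorname{poly}},\qquad \sum_t\|H_{t+1}-H_t\|\le\operatorname{poly}. \tag{18}
$$
The empirical gradient at $\bar F_\star$ has norm at most $\operatorname{poly}\cdot\Delta_n$. Strong convexity thus gives $\|F_\star-\bar F_\star\|\le\operatorname{poly}\cdot\Delta_n$, and part 1 follows.

*Part 2.* Put $W=(S+P)^{-1}$ and $G=H'^2-\epsilon I=WM^\top MW$. Then $W\preceq\varrho H$ with $\varrho=1-1/\operatorname{poly}$. Differentiating $P'^{-2}=G+\epsilon I$ shows that a symmetric perturbation $X$ of $P$ produces the perturbation $X'$ of $P'$ determined by
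$$
H'X'H'^2+H'^2X'H'=WXG+GXW. \tag{19}
$$
For isotropic population moments, this is equivalent to the entrywise derivative formula of Cheng et al. (2026).

For positive semidefinite $A_1,A_2$, the form $\operatorname{tr}(XA_1YA_2)$ on symmetric matrices is symmetric and positive semidefinite, and its quadratic form is monotone in $A_1$ and $A_2$. Let $\|X\|_H^2=\operatorname{tr}(XHXH^2)$. Pairing (19) with $X'$ and applying Cauchy–Schwarz,
$$
\begin{aligned}
\|X'\|_{H'}^2=\operatorname{tr}(X'WXG)
&\le\varrho\,\big(\operatorname{tr}(X'HX'H'^2)\operatorname{tr}(XHXH'^2)\big)^{1/2}\\
&\le\varrho\,\big(1+\operatorname{poly}\cdot\|H'-H\|\big)\|X'\|_{H'}\|X\|_H.
\end{aligned}
$$
By (18), any product of $j$ consecutive derivatives has norm at most $e^{\operatorname{poly}}\varrho^j$. Summing the chain rule over iterations bounds the derivative of $P_t$ with respect to $(S,M)$ by $e^{\operatorname{poly}}$, uniformly in $t$. Integrating along the segment proves part 2.

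*Part 3.* In a common eigenbasis of $\Sigma$ and $E^\top E$, the population matrices $H,W,G$ are diagonal, with entries $h_i,w_i,g_i$. Each sequence $h_i(t)$ is an orbit of a nondecreasing scalar map, so it is monotone. Equation (19) multiplies the entry $X_{ij}$ by
$$
\frac{w_ig_j+g_iw_j}{h_i'h_j'(h_i'+h_j')}\le\varrho\,\max\Big\{1,\frac{h_i}{h_i'}\Big\}\max\Big\{1,\frac{h_j}{h_j'}\Big\}.
$$
By monotonicity, the last two factors telescope. Any product of $j$ consecutive population derivatives therefore has norm at most $\operatorname{poly}\cdot\varrho^j$.

For $e_t=\|P_t-\bar P_t\|_F$, Taylor's theorem now gives
$$
e_t\le\operatorname{poly}\cdot\sum_{j<t}\varrho^{\,t-1-j}\big(\Delta_n+e_j^2\big)\le K_1\Big(\Delta_n+\max_{j<t}e_j^2\Big),
$$
with $K_1\le\operatorname{poly}$. If $\Delta_n\le1/(4K_1^2)$, induction from $e_0=0$ yields $e_t\le2K_1\Delta_n$ for all $t$. Otherwise, the a priori bound $e_t\le\operatorname{poly}$ already gives $e_t\le\operatorname{poly}\cdot\Delta_n$. Since $B_t=P_t^{-1/2}$, part 3 follows. ∎
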